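# A Rotating-Arc Proof of the Derivative Formula for Normal-Copula Correlations with Discrete Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fitting a normal copula to discrete marginals requires inverting the map from the normal correlation $\rho$ to the induced rank correlation. Avramidis, Channouf, and L'Ecuyer showed that this map is infinitely differentiable on $(-1,1)$ and that its derivative is a weighted sum of bivariate normal densities. We give a short, self-contained proof under their hypotheses, unbounded supports included. Once the radius of a planar normal vector is fixed, changing $\rho$ only rotates an arc of a circle, and the derivative can be read at the two ends of the arc. All higher derivatives then follow from the inequality $u^ke^{-u}\le k!$ for $u\ge0$. The proof uses no differential identity for the normal density, no orthogonal expansion, and no Fourier transform. It extends to arbitrary non-degenerate marginals, and to the linear correlation when the variances are finite. A separate short argument shows that, for non-degenerate marginals with largest masses $m_1$ and $m_2$, the rank correlation is within $2\sqrt3\,(m_1+m_2)$ of its continuous-marginals value.

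**Key Words:** Normal copula; NORTA; rank correlation; discrete marginals; Plackett's identity.

## 1 Introduction

This paper simplifies the theory behind correlation matching for discrete multivariate distributions. We first recall the model. Let $(Z_1,Z_2)$ be standard bivariate normal with correlation $\rho\in[-1,1]$, and let $\Phi$ be the standard normal distribution function. Given marginals $F_1$ and $F_2$, the *normal-copula* (or *NORTA*) model sets

$$X_l=F_l^{-1}(\Phi(Z_l)),\qquad F_l^{-1}(u)=\inf\{x:F_l(x)\ge u\},\qquad l=1,2.$$

For non-degenerate marginals, the *rank correlation* is

$$r_X(\rho)=\frac{g(\rho)-\mu_1\mu_2}{\sigma_1\sigma_2},\qquad g(\rho)=\mathbb E[F_1(X_1)F_2(X_2)],$$

where $\mu_l$ and $\sigma_l^2$ are the mean and variance of $F_l(X_l)$. If the $X_l$ have finite variances, one may also use the *linear correlation* $\rho_X(\rho)=\mathrm{Corr}(X_1,X_2)$. To fit the model, one looks for the $\rho$ at which the chosen correlation reaches a target.

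The central result of Avramidis et al. (2006), henceforth ACL, is their Proposition 1. It says that for discrete marginals $g$ is infinitely differentiable on $(-1,1)$, and it gives $g'$ as an explicit series. Uniqueness of the fitted $\rho$ and their derivative-based algorithms both rest on it.

Several approaches to this result are available. ACL differentiate a series of normal integrals by means of the equation $\partial_\rho\phi_\rho=\partial_x\partial_y\phi_\rho$ for the normal density, and then estimate the derivatives of that density. The result is also a special case of the theorem of Price (1958), in the form proved by Voigtlaender (2021) for tempered distributions. Hermite expansions give analyticity of the correlation map (van Es and Cantoni, 2025, Lemma A.4). Jia et al. (2020, Proposition 2.1), who also work with these expansions, obtain the derivative of the linear correlation for two equal count marginals.

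The work closest to ours combines two classical tools. One is the decomposition of a covariance into quadrant probabilities (Hoeffding, 1940; Cuadras, 2002). The other is the formula for a normal quadrant probability as an integral over the correlation (Sheppard, 1900; Plackett, 1954). Loginov (2026, Sections 2 and 4) uses this combination for finite supports, quoting the second tool.

We use the same decomposition, and we prove the integral formula by conditioning on a radius. That idea has precedents too. For a quadrant with its corner at the origin, it reduces to the angle argument for the arcsine law of Sheppard (1899). Geometric arguments are also known for *inequalities* between normal or elliptical probabilities (Chartres, 1963; Das Gupta et al., 1972; Cambanis and Simons, 1982). We have not seen the derivation below of the exact formula elsewhere, but the formula itself is not ours.

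The main contribution is the resulting proof of ACL's Proposition 1 at full strength. It consists of Lemma 1 and Theorem 1, and depends on nothing else in the paper. We then recover ACL's Theorem 1 and Corollary 1, and we prove their Proposition 2 and Corollary 2 for finite variances, without their additional uniform-convergence condition. Finally, we replace the asymptotic constant 42 in their Proposition 5 by $2\sqrt3$, valid for every pair of non-degenerate marginals. We do not revisit the endpoint limits of $g'$ or the error analysis of the algorithms.

Section 2.1 treats a single quadrant. Section 2.2 proves the main theorem and its extensions, and Section 2.3 proves the uniform bound. Section 3 compares the proof with the earlier ones.

## 2 Mathematical properties

### 2.1 Background: a single quadrant

For $|t|<1$, the standard bivariate normal density with correlation $t$ is

$$\phi_t(x,y)=\frac{e^{-q_t(x,y)/2}}{2\pi\sqrt{1-t^2}},$$

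where $q_t(x,y)=(x^2-2txy+y^2)/(1-t^2)$. We use two ways of writing $q_t$ as a sum of squares:

$$q_t(x,y)=y^2+\frac{(x-ty)^2}{1-t^2}=\frac{(x+y)^2}{2(1+t)}+\frac{(x-y)^2}{2(1-t)}.\tag{1}$$

Set $\phi_t(x,y)=0$ if $x$ or $y$ is infinite, and let $\bar\Phi_\rho(x,y)=P(Z_1>x,\,Z_2>y)$. Integrals are oriented, so that $\int_a^b=-\int_b^a$.

**Lemma 1** (Sheppard, Plackett) *For $x,y\in[-\infty,\infty]$ and $\rho\in[-1,1]$,*

$$\bar\Phi_\rho(x,y)=\bar\Phi_0(x,y)+\int_0^\rho\phi_t(x,y)\,dt.\tag{2}$$

**Proof.** If $x$ or $y$ is infinite, the left side does not depend on $\rho$ and the claim is trivial. Suppose both are finite.

Let $(R,\Theta)$ be the polar coordinates of a pair of independent standard normals. Thus $\Theta$ is uniform on the circle and independent of $R$, and $P(R^2>q)=e^{-q/2}$ for $q\ge0$. For $\theta\in[0,\pi]$, the pair

$$Z_1=R\cos\Theta,\qquad Z_2=R\cos(\Theta-\theta)$$

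is standard bivariate normal with correlation $t=\cos\theta$. Let $P_R(\theta)=P(Z_1>x,\,Z_2>y\mid R)$.

If $R>|y|$, write $y=R\cos\beta$ with $0<\beta<\pi$. Then $Z_2>y$ exactly when $\Theta$ lies in the arc $(\theta-\beta,\theta+\beta)$, so

$$P_R(\theta)=\frac1{2\pi}\int_{\theta-\beta}^{\theta+\beta}\mathbf 1\{R\cos u>x\}\,du .$$

This function of $\theta$ is continuous and piecewise linear. The ends of the arc have abscissas $R\cos(\theta\pm\beta)=ty\mp d$, where $d=\sqrt{(1-t^2)(R^2-y^2)}$. Hence, for all but finitely many $\theta$,

$$\begin{aligned}2\pi P_R'(\theta)&=\mathbf 1\{ty-d>x\}-\mathbf 1\{ty+d>x\}\\&=-\mathbf 1\{|x-ty|<d\}=-\mathbf 1\{R^2>q_t(x,y)\},\end{aligned}\tag{3}$$

by the first form in (1). If $R\le|y|$, the event $Z_2>y$ has conditional probability 0 or 1, so $P_R$ is constant. The first and last members of (3) then both vanish, because $q_t\ge y^2$.

Integrating (3) over $\theta$ and averaging over $R$ gives

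$$\bar\Phi_\rho(x,y)-\bar\Phi_0(x,y)=\frac1{2\pi}\int_{\arccos\rho}^{\pi/2}e^{-q_{\cos\theta}(x,y)/2}\,d\theta .$$

The substitution $t=\cos\theta$ turns this into (2). □

Geometrically, the two sides of the quadrant lie on two lines, which meet at distance $\sqrt{q_t}$ from the origin. Equation (3) says that the rotation changes the conditional probability only while this point is inside the circle.

### 2.2 Derivatives and monotonicity

As in ACL, we call $F_l$ *discrete* if it is carried by an increasing sequence $(x_{l,i})_{i\in\mathbb Z}$ with masses $p_{l,i}\ge0$ summing to 1. Zero masses are allowed, so finite and one-sided supports are included. Put

$$f_{l,i}=\sum_{k\le i}p_{l,k},\qquad z_{l,i}=\Phi^{-1}(f_{l,i})\in[-\infty,\infty].$$

**The rank correlation.** The following theorem is ACL's Proposition 1, with continuity at $\pm1$ added.

**Theorem 1** *For discrete marginals, $g$ is continuous on $[-1,1]$ and infinitely differentiable on $(-1,1)$, where*

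$$g'(\rho)=\sum_{i,j\in\mathbb Z}p_{1,i+1}\,p_{2,j+1}\,\phi_\rho(z_{1,i},z_{2,j}).\tag{4}$$

**Proof.** Write $s(\rho)$ for the series in (4) and $w_{ij}=p_{1,i+1}p_{2,j+1}$ for its weights, which sum to 1. When $z_{l,k-1}<Z_l\le z_{l,k}$, we have $F_l(X_l)=f_{l,k}$. Therefore

$$F_l(X_l)=\sum_i p_{l,i+1}\mathbf 1\{Z_l>z_{l,i}\}.$$

Multiply these two sums, take expectations, and apply Lemma 1. Tonelli's theorem gives

$$g(\rho)=\sum_{i,j}w_{ij}\bar\Phi_\rho(z_{1,i},z_{2,j})=g(0)+\int_0^\rho s(t)\,dt,\qquad -1\le\rho\le1.\tag{5}$$

In particular, the nonnegative function $s$ is integrable, so $g$ is continuous. By the fundamental theorem of calculus, it only remains to show that $s$ is infinitely differentiable on $(-1,1)$.

Discard the terms with an infinite threshold, which are zero. For the others, put $A_{ij}=(z_{1,i}+z_{2,j})^2/4$ and $B_{ij}=(z_{1,i}-z_{2,j})^2/4$. The second form in (1) gives

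$$s(t)=\frac{1}{2\pi\sqrt{1-t^2}}\,L\Big(\frac1{1+t},\frac1{1-t}\Big),\qquad L(a,b)=\sum_{i,j}w_{ij}\,e^{-aA_{ij}-bB_{ij}}.\tag{6}$$

Thus $L$ is a Laplace transform, and it is smooth for the usual reason. Since $u^ke^{-u}\le k!$ for $u\ge0$,

$$\big|\partial_a^k\partial_b^n\,e^{-aA-bB}\big|\le\frac{k!\,n!}{a^k\,b^n}\qquad\text{for all }A,B\ge0,\ \ a,b>0.\tag{7}$$

The weights are summable, so every termwise derivative of $L$ converges uniformly on compact subsets of $(0,\infty)^2$. Hence $L$ is infinitely differentiable, and so is $s$. □

**Corollary 1** *For non-degenerate discrete marginals, $r_X$ is continuous and strictly increasing on $[-1,1]$. Each target in $[r_X(-1),r_X(1)]$ is therefore reached at exactly one $\rho$.*

**Proof.** Each marginal has an atom $x_{l,i+1}$ with positive mass below it, and for this atom $z_{l,i}$ is finite. So (4) contains a positive term. □

**The linear correlation and arbitrary marginals.** The same proof works with measures in place of the weights. These measures can be infinite, which calls for one additional estimate.

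**Proposition 1** *For $l=1,2$, let $h_l:\mathbb R\to\mathbb R$ be nondecreasing and left-continuous, with $\mathbb E[h_l(Z_l)^2]<\infty$. Define the measure $\nu_l$ by $\nu_l[a,b)=h_l(b)-h_l(a)$. Then $c(\rho)=\mathrm{Cov}(h_1(Z_1),h_2(Z_2))$ is continuous on $[-1,1]$ and infinitely differentiable on $(-1,1)$, where*

$$c'(\rho)=\iint\phi_\rho(x,y)\,\nu_1(dx)\,\nu_2(dy).\tag{8}$$

**Proof.** Subtracting constants, we may assume $h_l(0)=0$. Then

$$h_l(z)=\int\big(\mathbf 1\{z>x\}-\mathbf 1\{0>x\}\big)\,\nu_l(dx).$$

For fixed $z$ the integrand has constant sign, so its absolute value integrates to $|h_l(z)|$. Square integrability therefore justifies Fubini's theorem in the first equality below. The second follows from Lemma 1 and Tonelli's theorem:

$$c(\rho)=\iint(\bar\Phi_\rho-\bar\Phi_0)\,d\nu_1\,d\nu_2=\int_0^\rho s(t)\,dt,$$

where $s$ now denotes the right side of (8). Since $c(\pm1)$ are finite, $s$ is integrable and $c$ is continuous.

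The expression for $s$ in (6) holds with $L(a,b)=\iint e^{-aA-bB}\,d\nu_1\,d\nu_2$, where $A=(x+y)^2/4$ and $B=(x-y)^2/4$. Because $1/(1\pm t)>1/2$, it suffices to show that $L$ is smooth on $(\kappa,\infty)^2$ for each $\kappa>1/2$.

Let $\tilde\nu_l(dx)=e^{-\kappa x^2/2}\nu_l(dx)$. Write $e^{-\kappa x^2/2}$ as the integral of $\kappa|u|e^{-\kappa u^2/2}$ over $u>x$ if $x\ge0$, and over $u\le x$ if $x<0$. Tonelli's theorem and the Cauchy–Schwarz inequality give

$$\begin{aligned}\tilde\nu_l(\mathbb R)&=\kappa\int|u\,h_l(u)|\,e^{-\kappa u^2/2}\,du\\&\le\kappa\Big(\int h_l(u)^2e^{-u^2/2}du\Big)^{1/2}\Big(\int u^2e^{-(\kappa-1/2)u^2}du\Big)^{1/2}<\infty .\end{aligned}$$

Since $A+B=(x^2+y^2)/2$, we have

$$L(a,b)=\iint e^{-(a-\kappa)A-(b-\kappa)B}\,d\tilde\nu_1\,d\tilde\nu_2 .$$

These measures are finite, so (7) and dominated convergence show that $L$ is smooth for $a,b>\kappa$. □

**Corollary 2** *Let $F_1$ and $F_2$ be arbitrary non-degenerate marginals.*

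*(a) The function $r_X$ vanishes at 0, is continuous and strictly increasing on $[-1,1]$, and is infinitely differentiable on $(-1,1)$. If both variances are finite, the same is true of $\rho_X$.*

*(b) If the marginals are discrete with finite variances, then for $|\rho|<1$,*

$$\frac{d}{d\rho}\mathbb E[X_1X_2]=\sum_{i,j\in\mathbb Z}(x_{1,i+1}-x_{1,i})(x_{2,j+1}-x_{2,j})\,\phi_\rho(z_{1,i},z_{2,j}).$$

**Proof.** Apply Proposition 1 with $h_l=F_l\circ F_l^{-1}\circ\Phi$ for $r_X$, and with $h_l=F_l^{-1}\circ\Phi$ for $\rho_X$. Making $h_l$ left-continuous changes it at no more than countably many points, which does not affect the correlation. The $h_l$ are not constant, so $\nu_l\ne0$ and (8) is positive. At $\rho=0$ the two variables are independent. This proves (a). In (b), $\nu_l$ is the sum of the point masses $x_{l,i+1}-x_{l,i}$ placed at the finite thresholds $z_{l,i}$. □

Corollary 2 contains parts 1 and 2 of ACL's Theorem 1, whenever the correlations there are defined. It also gives the conclusions of their Proposition 2 and Corollary 2 without their Condition 1.

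### 2.3 Uniform distance to the continuous-marginals rank correlation

Let $m_l$ be the largest point mass of $F_l$, with $m_l=0$ if $F_l$ is continuous. The next bound comes from viewing a correlation as the inner product of two unit vectors.

**Proposition 2** *For any non-degenerate marginals,*

$$\sup_{\rho\in[-1,1]}\Big|r_X(\rho)-\frac6\pi\arcsin\frac\rho2\Big|\le2\sqrt3\,(m_1+m_2).\tag{9}$$

**Proof.** Let $U_l=\Phi(Z_l)$ and $V_l=F_l(X_l)$. We begin with the classical computation of $\mathrm{Corr}(U_1,U_2)$; see Kruskal (1958). Take standard normals $T_1,T_2$, independent of each other and of $(Z_1,Z_2)$. The differences $Z_l-T_l$ are jointly normal with correlation $\rho/2$, so Lemma 1 gives

$$\mathbb E[U_1U_2]=P(Z_1>T_1,\,Z_2>T_2)=\bar\Phi_{\rho/2}(0,0)=\frac14+\frac1{2\pi}\arcsin\frac\rho2 .$$

Each $U_l$ has mean $1/2$ and variance $1/12$. Thus $\mathrm{Corr}(U_1,U_2)=(6/\pi)\arcsin(\rho/2)$.

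Let $u_l$ and $v_l$ be the centered versions of $U_l$ and $V_l$, and let $\|\cdot\|$ be the $L^2$ norm. Since $F_l(X_l-)\le U_l\le F_l(X_l)$, the difference $V_l-U_l$ lies in $[0,m_l]$. Its standard deviation $\|v_l-u_l\|$ is therefore at most $m_l/2$. Inserting $v_l/\|u_l\|$ and using the triangle inequality gives the standard estimate

$$\Big\|\frac{v_l}{\|v_l\|}-\frac{u_l}{\|u_l\|}\Big\|\le\frac{\big|\|u_l\|-\|v_l\|\big|+\|v_l-u_l\|}{\|u_l\|}\le\frac{2\|v_l-u_l\|}{\|u_l\|}\le2\sqrt3\,m_l .$$

Replacing one of two unit vectors by another unit vector changes their inner product by at most the distance moved. Doing this for $l=1$ and then for $l=2$ gives (9). □

With $m_1=m_2=0$, this is Pearson's formula, part 3 of ACL's Theorem 1. Along a sequence of marginals with $m_1,m_2\to0$, it gives their Proposition 5, with $2\sqrt3<3.47$ in place of 42.

## 3 Comparison with earlier proofs

The table compares the two proofs of Theorem 1 step by step.

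| Step | ACL | This paper |
|---|---|---|
| Series for $g$ | Four signed terms per rectangle, then a rearrangement | Product of two nonnegative sums |
| One quadrant | Differential equation for $\phi_\rho$, and differentiation under improper integrals | Slope of a piecewise linear function, (3) |
| Summing over quadrants | Uniform estimate of the tail of the series | Tonelli's theorem, (5) |
| Second derivative | Explicit $\partial_\rho\phi_\rho$ in polar coordinates, and a minimization of its exponent | Inequality (7) |
| Higher derivatives | Sketched extension of that computation | The same inequality |
| Continuity at $\pm1$ | Adapted from an earlier theorem | Contained in (5) |

The other approaches are short when a substantial result is taken as given. Voigtlaender's theorem is far more general than ours. Its proof uses the Fourier transform, the structure theorem for tempered distributions, and an induction to dominate mixed derivatives.

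The Hermite approach yields analyticity. It needs the completeness of the Hermite polynomials and their orthogonality relations under a correlated normal law. A further argument is then required to identify the derivative of the power series with (4).

Combining Hoeffding's and Plackett's identities yields (5), as it does here. That route still has to prove Plackett's identity, which is usually done by differentiating under a normal integral. For infinite supports, it also has to establish the smoothness of the sum. Equations (3) and (7) settle these two points. Beyond calculus and Tonelli's theorem, they require only the polar form of two independent normals.

## 4 Conclusion

We proved the smoothness and the derivative formula for the NORTA rank correlation with discrete marginals from the two decompositions in (1). The first tells when a rotating arc changes its overlap with a fixed one. The second exhibits the derivative as a Laplace transform. The argument extends to all nondecreasing square-integrable transforms, so the linear correlation of non-degenerate marginals needs no assumption beyond finite variances. An elementary $L^2$ estimate gives a non-asymptotic version of ACL's convergence bound. We do not claim that its constant $2\sqrt3$ is optimal.
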